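\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PM}{\mathrm{PM}}
\newcommand{\CUT}{\mathrm{CUT}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Lnat}{L$^{\natural}$}
\newcommand{\Mnat}{M$^{\natural}$}
\newcommand{\LLnat}{L$^{\natural}_{2}$}
\newcommand{\MMnat}{M$^{\natural}_{2}$}

\begin{document}

\title{Limits of Representation by\\
Conic Integrally Convex Sets\\ and Box-TDI Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
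Every nonempty set of $\{0,1\}$-vectors is a bounded integrally convex set.
This paper shows that sections of conic integrally convex sets, and more
generally integer box-TDI polyhedra, have no such universality, even with
auxiliary variables and any number of inequalities.
The perfect matchings of $K_n$ are an affine image of the integer points of
such a polyhedron only in dimension $2^{\Omega(\sqrt n)}$, and the cuts of
$K_n$ only in dimension $2^{\Omega(n)}$.
We also show that box-integer cones are doubly exponential in number and
co-NP-complete to recognize.
\end{abstract}

{\bf Keywords}:
Discrete convex analysis, Integrally convex set, Box-total dual integrality,
Minkowski sum, Extended formulation, Perfect matching.

\section{Introduction}\label{SCintro}

An integrally convex set is the Minkowski sum of a bounded integrally convex
set and a conic one (Murota--Tamura \cite{MTdec}).
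The bounded summand can be any set of $\{0,1\}$-vectors, and so it can express
any combinatorial optimization problem.
We ask how much the conic summand can express.

The question concerns the reach of box-total dual integrality.
The convex hull of a conic integrally convex set is a box-integer cone, and
such a cone is box-TDI (Chervet--Grappe--Robert \cite{CGR21}).
Integer box-TDI polyhedra include those arising from totally unimodular
matrices, polymatroid intersection, submodular flows, and lattice polyhedra
\cite{Sch03}, the $\{0,1\}$-polytopes with totally unimodular faces
\cite{GTV21}, and the convex hulls of \Lnat-, \Mnat-, \LLnat-, and
\MMnat-convex sets \cite{Mur03,MTsurv}.
Many problems are solved by writing their feasible solutions as the affine
images of the integer points of one of these polyhedra.
Non-bipartite matching is the best-known tractable problem that has not been
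solved in this way.
Ding--Tan--Zang \cite{DTZ18} determined the graphs whose matching polytope is
itself box-TDI, but this leaves open what auxiliary variables can achieve.

The known bounds on extended formulations do not decide the matter.
Exponentially many inequalities are needed for the cut polytope
(Fiorini--Massar--Pokutta--Tiwary--de Wolf \cite{FMPTW15}) and for the perfect
matching polytope (Rothvoss \cite{Rot17}); see also Fiorini--Pashkovich
\cite{FP15} for formulations by uncapacitated flows.
These results exclude totally unimodular systems, which have few distinct rows.
A box-TDI polyhedron in $\RR^N$, however, may itself need $2^{\Omega(N)}$
inequalities in every extended formulation, as some matroid polytopes do
\cite{Rot13}.
We therefore bound the number of variables and put no limit on the number of
inequalities.

Our results come in three parts.
The first part is about polyhedra.
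Suppose that an affine map sends the integer points of an integer box-TDI
polyhedron $P\subseteq\RR^N$ to perfect matchings of $K_n$.
The main result, Theorem~\ref{THmatch}, says that for
$N\le 2^{c\sqrt n}$ at most a $2^{-cn/\log N}$ fraction of the perfect
matchings is obtained, where $c>0$ is an absolute constant.
Thus no box-TDI framework contains non-bipartite matching in polynomial
dimension.
For cuts, Theorem~\ref{THcut} shows that the dimension needed is
$2^{\Theta(n)}$.
The proofs use only that $P$ and $2P$ are box-integer.
If just $P$ is required to be box-integer, no auxiliary variable is needed.

The second part is about discrete sets.
Consider the pairs $(r,y)$ in which $y$ is a sum of $r$ perfect matchings of
$K_n$.
By Theorem~\ref{THsum}, this conic set is not a Minkowski sum of polynomially
many linear images of integrally convex sets of polynomial dimension, when
each summand keeps $r$ as a coordinate.
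The decomposition theorem of \cite{MTdec} is what reduces this statement to
the first part.

One might hope to obtain such bounds from a simple description of box-integer
cones, like the description of \Lnat- and \Mnat-convex cones by digraphs.
The third part shows why this hope fails.
There are $2^{2^{\Theta(N)}}$ conic integrally convex sets in $\ZZ^N$
(Theorem~\ref{THcount}), and it is co-NP-complete to decide whether a system
of inequalities describes a box-integer cone (Theorem~\ref{THconp}).
The latter answers \cite[Open Problem~2]{CGR21}.

Section~\ref{SCprelim} collects the known results that we use.
Section~\ref{SCresult} states the new ones, in the order above, and
Section~\ref{SCproof} contains the longer proofs.
Section~\ref{SCconcl} lists what remains open.

\section{Preliminaries}\label{SCprelim}

We write $[k]=\{1,\ldots,k\}$ and denote the convex hull of $S$ by
$\overline S$. Logarithms are to base $2$.

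\subsection{Polyhedra}

Our terminology is that of \cite{Sch86,Sch03}.
An {\em integral box} is a set $\{z\mid l\le z\le u\}$ with $l,u\in\ZZ^N$.
A polyhedron $P\subseteq\RR^N$ is {\em box-integer} if all vertices of
$P\cap B$ are integer for every integral box $B$.
In this case $P=\overline{P\cap\ZZ^N}$, every face of $P$ is box-integer, and
\begin{equation}\label{unique}
\begin{minipage}{0.82\textwidth}
if fixing some coordinates at integer values leaves exactly one point of $P$,
then this point is integer.
\end{minipage}
\end{equation}

A rational system $Az\le b$ is {\em totally dual integral} (TDI) if the dual
linear program has an integer optimal solution for every integer objective
with a finite optimum.
A polyhedron is {\em box-TDI} if it has a description that is TDI after the
addition of arbitrary rational bounds $l\le z\le u$.

\begin{proposition}[\cite{CGR21}]\label{PRcgr}
\quad

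\noindent{\rm (1)}
An integer polyhedron $P$ is box-TDI if and only if $kP$ is box-integer for
every positive integer $k$.

\noindent{\rm (2)}
A rational cone $\{z\mid Az\le0\}$ is box-integer if and only if, for each of
its points and each basis of the rows of $A$ tight at that point, the nonzero
maximal minors of the basis have the same absolute value.
\end{proposition}

We call a nonempty polyhedron $P$ {\em doubly box-integer} if $P$ and $2P$ are
box-integer.
Integer box-TDI polyhedra are doubly box-integer by
Proposition~\ref{PRcgr}(1).
The property passes to faces and to nonempty intersections with integral
boxes.

\begin{example}[{\cite[Example 2.5]{MTsurv}}]\label{EXtetra}
Let $P$ be the convex hull of
\begin{equation}\label{pattern}
\tau^1=(1,1,0,0),\quad \tau^2=(0,1,1,0),\quad
\tau^3=(1,0,1,0),\quad \tau^4=(0,0,0,1).
\end{equation}
As a $\{0,1\}$-polytope, $P$ is box-integer.
The only point of $2P$ with $z_1=z_2=z_3=1$ is $(1,1,1,1/2)$, so $P$ is not
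doubly box-integer.
Our lower bounds are proved by finding this configuration on a face.
\end{example}

\subsection{Integrally convex sets}

A nonempty set $S\subseteq\ZZ^N$ is {\em integrally convex} if each
$x\in\overline S$ is a convex combination of points $z\in S$ with
$\|z-x\|_\infty<1$.
Equivalently, $S=P\cap\ZZ^N$ for a box-integer polyhedron $P$
\cite[Proposition 2.2]{MTdec}.
The set is {\em conic} if $\overline S$ is a cone.
Thus conic integrally convex sets correspond bijectively to box-integer cones.

\begin{theorem}[{\cite[Section 3]{MTdec}}]\label{THmt}
Let $S\subseteq\ZZ^N$ be integrally convex, and let $C$ be the characteristic
(recession) cone of $\overline S$.
Then $C$ is box-integer and is generated by $\{-1,0,1\}$-vectors.
Moreover, $S=T+(C\cap\ZZ^N)$ for a bounded integrally convex set $T$.
\end{theorem}

\subsection{Set systems}

We need two facts about set systems.
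The first is the Sauer--Shelah lemma, combined with the inequality
$\sum_{i\le3}\binom Ni\le N^3$.

\begin{proposition}[\cite{Sau72,She72}]\label{PRsauer}
Let $N\ge2$. If $Y\subseteq\{0,1\}^N$ and $|Y|>N^3$, then the projection of
$Y$ to some four coordinates is all of $\{0,1\}^4$.
\end{proposition}

The second is the rectangle corruption lemma of Razborov \cite{Raz92}, in the
form given by \cite[Lemma 4]{BFPS15} with $\epsilon=1/2$.
For $i=0,1$, let $\mu_i$ be the uniform distribution on the pairs
$(\alpha,\beta)$ of $\ell$-element subsets of $[4\ell-1]$ with
$|\alpha\cap\beta|=i$.

\begin{proposition}[\cite{BFPS15,Raz92}]\label{PRraz}
There are constants $\gamma>0$ and $\ell_0$ such that, for $\ell\ge\ell_0$ and
all families $\mathcal F,\mathcal G$ of subsets of $[4\ell-1]$,
\[
\mu_1(\mathcal F\times\mathcal G)\ \ge\
\tfrac12\,\mu_0(\mathcal F\times\mathcal G)-2^{-\gamma\ell}.
\]
\end{proposition}

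\section{Results}\label{SCresult}

\subsection{Images of box-TDI polyhedra}\label{SCresultP}

We say that $X\subseteq\{0,1\}^d$ has a {\em lift of dimension $N$} if
\begin{equation}\label{lift}
X=\pi(P\cap\ZZ^N)
\end{equation}
for a doubly box-integer polyhedron $P\subseteq\RR^N$ and an affine map
$\pi:\RR^N\to\RR^d$.
Nothing is assumed about the number of inequalities for $P$, the size of the
numbers involved, or the computability of $P$ and $\pi$.
Equation \eqref{lift} implies $\pi(P)=\overline X$, and the converse holds
when $\pi$ has integer coefficients.

Two operations preserve the existence of a lift of dimension $N$.
We may delete a coordinate, which only changes $\pi$.
We may also fix a coordinate at $0$ or $1$, provided that some point of $X$
remains; this replaces $P$ by a face.

A {\em tetrahedron} of $X$ is a sequence of four affinely independent points
of $X$ whose convex hull is a face of $\overline X$.
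It is also a tetrahedron of every subset of $X$ that contains it.
A map $\varphi:X\to\{0,1\}^N$ {\em marks} a sequence $(x^1,\ldots,x^4)$ if
there are indices $i_1,\ldots,i_4$ with
\[
\big(\varphi_{i_1}(x^j),\ldots,\varphi_{i_4}(x^j)\big)=\tau^j
\qquad(j=1,\ldots,4),
\]
where $\tau^j$ is given in \eqref{pattern}.
The following necessary condition no longer mentions $P$.

\begin{proposition}\label{PRcode}
If $X\subseteq\{0,1\}^d$ has a lift of dimension $N$, then there is an
injective map $\varphi:X\to\{0,1\}^N$ that marks no tetrahedron of $X$.
\end{proposition}

For even $n$, let $\PM_n$ be the set of perfect matchings of $K_n$, identified
with their incidence vectors.

\begin{proposition}\label{PRblock}
There is a constant $c_0$ such that for each $N\ge2$ there is a positive even
integer $n_0\le c_0\log^2N$ with the following property.
Every $X\subseteq\PM_{n_0}$ with a lift of dimension $N$ satisfies
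$|X|\le|\PM_{n_0}|/N$.
\end{proposition}

These propositions are proved in Sections~\ref{SCproofcode} and
\ref{SCproofblock}. They yield the main theorem.

\begin{theorem}\label{THmatch}
There is a constant $c>0$ such that, if $X\subseteq\PM_n$ has a lift of
dimension $N$ with $2\le N\le2^{c\sqrt n}$, then
\[
|X|\ \le\ 2^{-cn/\log N}\,|\PM_n| .
\]
In particular, $\PM_n$ is an affine image of the integer points of an integer
box-TDI polyhedron in $\RR^N$ only if $N=2^{\Omega(\sqrt n)}$.
\end{theorem}

\begin{proof}
Take $n_0$ from Proposition~\ref{PRblock}.
If $c^2c_0\le1$, then $n\ge n_0$.
Partition the vertices of $K_n$ at random into $r=\lfloor n/n_0\rfloor$ blocks
of size $n_0$ and a possibly empty remainder, and choose a uniformly random
perfect matching in each part, independently.
By symmetry, their union $x$ is uniform on $\PM_n$.

Fix the partition and the matching on the remainder, and expose the blocks one
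at a time.
At each stage, consider the members of $X$ that use no edge between different
parts and agree with everything exposed so far.
Their restrictions to the next block form a set obtained from $X$ by fixing
and deleting coordinates.
This set is empty or has a lift of dimension $N$, so the next matching belongs
to it with probability at most $1/N$.
Hence $\Pr[x\in X]\le N^{-r}$.
Since $r\ge n/(2c_0\log^2N)$, the bound holds when also $c\le1/(2c_0)$.
\end{proof}

\begin{example}\label{EXbip}
Let $X$ consist of the perfect matchings of a fixed $K_{n/2,n/2}$ in $K_n$.
By total unimodularity, $X$ has a lift of dimension $n^2/4$, and
$|X|/|\PM_n|=2^{n/2}/\binom{n}{n/2}\ge2^{-n/2}$.
For polynomial $N\ge n^2/4$, the exponent in Theorem~\ref{THmatch} is
therefore optimal up to a factor $O(\log n)$.
\end{example}

Let $\CUT_n$ be the set of the $2^{n-1}$ incidence vectors of cuts of $K_n$,
including the empty cut.

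\begin{theorem}\label{THcut}
There is a constant $c>0$ such that, if $X\subseteq\CUT_n$ has a lift of
dimension $N\ge2$, then $|X|\le N^3\,2^{-cn}\,|\CUT_n|$.
The least dimension of a lift of $\CUT_n$ is $2^{\Theta(n)}$.
\end{theorem}

The proof is in Section~\ref{SCproofcut}.
Below, $c$ is a constant that works in both theorems.

\begin{remark}\label{RMmethod}
The proof for cuts finds exponentially many vertices, any four of which form a
tetrahedron.
Neighborliness of this kind is a known obstruction to lifts over products of
small cones; see Saunderson \cite{Sau20}.
For matchings we know of no such family.
We find marked quadruples that are not tetrahedra, and deform them into
tetrahedra by means of Proposition~\ref{PRraz}.
The idea of planting set disjointness in randomly permuted matchings goes back
to Raz--Wigderson \cite{RW92}, and a variant of the corruption lemma is
central in \cite{Rot17}.
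The first three coordinates in \eqref{pattern} form the configuration excluded
in the weakly compatible split systems of Bandelt--Dress \cite{BD92}.
\end{remark}

\subsection{Minkowski sums of images of integrally convex sets}
\label{SCresultS}

For nonempty $X\subseteq\{0,1\}^d$, define the conic set
\[
G(X)=\Big\{\sum_{x\in X}\lambda_x\,(1,x)\ \Big|\
\lambda_x\in\ZZ,\ \lambda_x\ge0\Big\}\subseteq\ZZ^{1+d}.
\]
For example, $(r,y)\in G(\PM_n)$ if and only if $y$ is an $r$-regular
multigraph with a proper $r$-edge-coloring.
We call a linear map $\RR^N\to\RR^{1+d}$ {\em graded} if it preserves the
first coordinate.

\begin{theorem}\label{THsum}
Let $S_1,\ldots,S_\nu\subseteq\ZZ^N$ be integrally convex, where $N\ge2$, and
let $A_1,\ldots,A_\nu$ be graded linear maps such that
\begin{equation}\label{sum}
G(X)=A_1S_1+\cdots+A_\nu S_\nu .
\end{equation}

\noindent{\rm (1)}
If $X=\PM_n$, then $N>2^{c\sqrt n}$ or $\nu\ge2^{cn/\log N}$.

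\noindent{\rm (2)}
If $X=\CUT_n$, then $\nu N^3\ge2^{cn}$.
\end{theorem}

\begin{proof}
Write $S_i=T_i+(C_i\cap\ZZ^N)$ as in Theorem~\ref{THmt}, and let
$D=\overline{G(X)}$.
Taking convex hulls in \eqref{sum} expresses the cone $D$ as a polytope plus
the cone $\sum_iA_iC_i$.
Comparing characteristic cones gives $D=\sum_iA_iC_i$.

Let $P_i=\{z\in C_i\mid z_1=1\}$, so that $2P_i=\{z\in C_i\mid z_1=2\}$.
As $C_i$ is box-integer, $P_i$ is empty or doubly box-integer.
If $z\in P_i\cap\ZZ^N$, then $S_i+z\subseteq S_i$, and hence $A_iz$ is a
difference of two points of $G(X)$.
So $A_iz$ is an integer point of $D$ with first coordinate $1$.
Therefore $A_i(P_i\cap\ZZ^N)=\{1\}\times X_i$, where $X_i\subseteq X$ is empty
or has a lift of dimension $N$.

For $x\in X$, the vector $(1,x)$ spans an extreme ray of $D$, so it lies in
some $A_iC_i$.
Then $(1,x)\in A_iP_i=\{1\}\times\overline{X_i}$, which gives $x\in X_i$.
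Thus $X_1,\ldots,X_\nu$ cover $X$, and Theorems~\ref{THmatch} and \ref{THcut}
apply.
\end{proof}

\subsection{Descriptions of conic integrally convex sets}\label{SCresultC}

The limits found above are not due to a shortage of conic sets.

\begin{theorem}\label{THcount}
For $N\ge3$, the number of conic integrally convex sets in $\ZZ^N$ is at least
$2^{2^{\lceil N/2\rceil}}$ and at most $2^{3^N}$.
\end{theorem}

In comparison, an \Lnat-, \Mnat-, \LLnat-, or \MMnat-convex cone is determined
by at most two digraphs on $N+1$ vertices, so there are only $2^{O(N^2)}$ of
these.

\begin{theorem}\label{THconp}
It is co-NP-complete to decide, for an integer matrix $A$, whether
$\{z\mid Az\le0\}$ is box-integer.
This remains so for systems with coefficients in $\{-1,0,1\}$ that consist of
one equation in three variables and inequalities in at most two variables.
\end{theorem}

Both theorems are proved in Section~\ref{SCproofcones}.

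\begin{remark}
Recognition was known to be co-NP-complete for box-TDI systems \cite{DFZ08}
and box-TDI polyhedra \cite{CGLPW23} with general right-hand sides.
For cones given by linearly independent inequalities it is solvable in
polynomial time \cite{TE26}.
Murota--Tamura \cite{MTdec} point out that the inequality systems of
box-integer polyhedra have no known characterization.
By Theorem~\ref{THconp}, no characterization by short certificates exists even
for cones, unless NP${}={}$co-NP.
\end{remark}

\section{Proofs}\label{SCproof}

The diagram shows which statements are used to prove which.
\begin{center}
\begin{tabular}{lcl}
\hline
Prop.~\ref{PRcode}, Lemma~\ref{LMwords} & $\rightarrow$ & Thm~\ref{THcut}\\
Prop.~\ref{PRcode}, Lemmas~\ref{LMwords}, \ref{LMglue} & $\rightarrow$ &
Prop.~\ref{PRblock} $\rightarrow$ Thm~\ref{THmatch}\\
Thms~\ref{THmt}, \ref{THmatch}, \ref{THcut} & $\rightarrow$ & Thm~\ref{THsum}\\
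Lemma~\ref{LMshort} & $\rightarrow$ & Thms~\ref{THcount}, \ref{THconp}\\
\hline
\end{tabular}
\end{center}

\subsection{Proof of Proposition~\ref{PRcode}}\label{SCproofcode}

Let $X=\pi(P\cap\ZZ^N)$ as in \eqref{lift}.
We may assume that $P$ is bounded, by intersecting it with an integral box
that contains an integer preimage of each $x\in X$.
Choose a linear function $w$ with distinct values on $P\cap\ZZ^N$.
Let $q(x)$ minimize $w$ over $\{z\in P\cap\ZZ^N\mid\pi(z)=x\}$, and define
\[
\varphi(x)=q(x)\bmod 2 .
\]
If $\varphi(x)=\varphi(y)$, then $(q(x)+q(y))/2$ is an integer point of $P$.
Its image $(x+y)/2$ is then a $\{0,1\}$-vector, so $x=y$.
Hence $\varphi$ is injective.

Let $(x^1,\ldots,x^4)$ be a tetrahedron of $X$ with convex hull $F$.
Put $q^j=q(x^j)$ and $\Delta=\overline{\{q^1,\ldots,q^4\}}$.
This is a three-dimensional simplex, because its image $F$ is.

\begin{claim}\label{CLface}
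$\Delta$ is a face of $P$, and $\|q^i-q^j\|_\infty\le1$ for all $i,j$.
\end{claim}

\begin{proof}
The set $P'=\{z\in P\mid\pi(z)\in F\}$ is a face of $P$, and each of its
integer points is mapped to one of the $x^j$.
By affine independence, there is an affine function $g$ with $g(x^j)=w(q^j)$
for all $j$.
On the integer points of $P'$, the affine function $w(z)-g(\pi(z))$ is
nonnegative and vanishes exactly at $q^1,\ldots,q^4$.
As $P'$ is an integer polytope, $\Delta$ is a face of $P'$ and hence of $P$.

In particular, the segment from $q^i$ to $q^j$ is box-integer for $i\ne j$.
If its ends differed by at least $2$ in some coordinate, then \eqref{unique}
would give an integer point in its relative interior.
The image of this point would be a $\{0,1\}$-vector strictly between $x^i$ and
$x^j$, which is impossible.
\end{proof}

Suppose that $\varphi$ marks $(x^1,\ldots,x^4)$ at the indices
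$i_1,\ldots,i_4$.
By Claim~\ref{CLface}, each of these coordinates takes two consecutive values
on $q^1,\ldots,q^4$, so its parity is an affine function of it on these
points.
The first three coordinates of $\tau^1,\ldots,\tau^4$ form four affinely
independent points.
It follows that a point of $2\Delta$ is determined by its coordinates
$i_1,i_2,i_3$.
Now consider
\[
z=\tfrac12\,(q^1+q^2+q^3+q^4)\in2\Delta .
\]
Since $\sum_j\tau^j=(2,2,2,1)$, the coordinates $i_1,i_2,i_3$ of $z$ are
integers and the coordinate $i_4$ is not.
This contradicts \eqref{unique} for the face $2\Delta$ of $2P$, and
Proposition~\ref{PRcode} is proved.

\subsection{Proof of Theorem~\ref{THcut}}\label{SCproofcut}

For $I\subseteq[4]$, write $I^c=[4]\setminus I$.
A {\em type} is an unordered pair $\{I,I^c\}$ with $I,I^c\ne\emptyset$; there
are seven types.
Given words $u^1,\ldots,u^4\in\{0,1\}^m$, a position $t\in[m]$ has type
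$\{I,I^c\}$ if $\{j\mid u^j_t=1\}$ is $I$ or $I^c$.

\begin{lemma}\label{LMwords}
For $m\ge355$ there is a set $U\subseteq\{0,1\}^m$ of size $L$, with
$e^{m/512}\le L\le e^{m/256}$, such that any four distinct words of $U$ have
at least $m/16$ positions of each type.
\end{lemma}

\begin{proof}
Choose $L=\lfloor e^{m/256}\rfloor\ge4$ words independently and uniformly.
For four of them and a given type, each position has that type with
probability $1/8$.
By the Chernoff bound, there are fewer than $m/16$ such positions with
probability at most $e^{-m/64}$.
Since $7\binom L4e^{-m/64}<1$, some choice succeeds for all quadruples and
types. Its words are necessarily distinct.
\end{proof}

Let $K_n$ have the vertices $0,1,\ldots,m$, where $m=n-1$.
We may assume $m\ge355$, since otherwise $N^32^{-cn}\ge1$ for small $c$.
For $u\in\{0,1\}^m$, let $\delta(u)\in\CUT_n$ be given by
$\delta(u)_{st}=|u_s-u_t|$, with $u_0=0$.

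\begin{claim}\label{CLcut}
If $u^1,\ldots,u^4$ have positions of all seven types, then
$(\delta(u^1),\ldots,\delta(u^4))$ is a tetrahedron of $\CUT_n$.
\end{claim}

\begin{proof}
Let $u=\sum_j\lambda_ju^j$ with $\sum_j\lambda_j=1$.
At a position $t$ of type $\{\{j\},\{j\}^c\}$, the entry $u_t$ is $\lambda_j$
or $1-\lambda_j$.
Hence the $u^j$ are affinely independent and are the only $\{0,1\}$-vectors in
their affine hull.
Describe this hull by affine equations $g_i(u)=0$.
On $\{0,1\}^m$ we have $u_t^2=u_t=\delta(u)_{0t}$ and
$2u_su_t=\delta(u)_{0s}+\delta(u)_{0t}-\delta(u)_{st}$ for $s\ne t$.
So the $\delta(u^j)$ are affinely independent, and $\sum_ig_i(u)^2$ is an
affine function of $\delta(u)$.
This function is nonnegative on $\CUT_n$ and vanishes exactly at the four
given cuts.
\end{proof}

For $b\in\{0,1\}^m$, the translate $U+b$ modulo $2$ also has the property in
Lemma~\ref{LMwords}.
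If $X$ contained more than $N^3$ of the cuts $\delta(u)$ with $u\in U+b$, then
by Proposition~\ref{PRsauer} the map $\varphi$ of Proposition~\ref{PRcode}
would mark four of them.
Claim~\ref{CLcut} excludes this.
Averaging over $b$ gives $|X|/2^m\le N^3/L$, which is the first assertion.
It implies the lower bound for $\CUT_n$.
For the upper bound, map the vertices of the unit simplex in
$\RR^{2^{n-1}}$, which is box-TDI, to the cuts.

\subsection{Proof of Proposition~\ref{PRblock}}\label{SCproofblock}

We first introduce an operation on {\em quadruples}
$\bM=(M_1,M_2,M_3,M_4)$ of perfect matchings of a complete graph.
The {\em label} of an edge $e$ is $\{j\mid e\in M_j\}$, and the {\em graph} of
$\bM$ consists of the edges with nonempty labels.
At every vertex, the labels partition $[4]$.
Conversely, every labeled graph with this property comes from a unique
quadruple.
An edge with label $[4]$ is {\em idle}.

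Let $\emptyset\ne I\subsetneq[4]$.
An {\em $I$-thread of order $h$} is a path of $2h+1$ edges with the labels
$I,I^c,I,\ldots,I^c,I$.
Its $2h$ inner vertices have degree two.
An {\em $I$-cycle} is a cycle whose labels alternate between $I$ and $I^c$.
It is a connected component, and it is also an $I^c$-cycle.

Let $I,J\subseteq[4]$ be nonempty and disjoint, and put $K=(I\cup J)^c$.
Let $h\ge0$, with $h=0$ if $K=\emptyset$.
Consider two vertex-disjoint threads: an $I$-thread from $a$ to $b$ and a
$J$-thread from $a'$ to $b'$.
A {\em gluing of order $h$} removes the edges of these threads and some idle
edges. The vertices freed in this way are used to build
\begin{itemize}
\item two new vertices $v$ and $v'$;
\item $I$-threads from $a$ to $v$ and from $v'$ to $b$;
\item $J$-threads from $a'$ to $v$ and from $v'$ to $b'$;
\item a $K$-thread of order $h$ from $v$ to $v'$, if $K\ne\emptyset$;
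\item idle edges on the remaining freed vertices.
\end{itemize}
The orders of the new $I$- and $J$-threads are not prescribed.

Given families $\cA_1,\ldots,\cA_4$ of perfect matchings, define
\begin{equation}\label{pdef}
p(\bM)=\Pr_\sigma\big[\,\sigma M_j\in\cA_j\mbox{ for }j=1,\ldots,4\,\big],
\end{equation}
where $\sigma$ is a uniformly random permutation of the vertices.
This number depends only on the isomorphism class of the labeled graph.
For $\ell\ge\ell_0$, put
\[
k=4\ell-1,\qquad \theta(h)=k-1+\ell(h+1).
\]

\begin{lemma}\label{LMglue}
Suppose that the two threads have order $\theta(h)$ and that $\bM$ has at
least $k(h+1)$ idle edges.
Then some gluing of order $h$ produces a quadruple $\bM'$ with exactly $h+1$
more idle edges than $\bM$ and
\[
p(\bM')\ \ge\ \tfrac12\,p(\bM)-2^{-\gamma\ell}.
\]
\end{lemma}

\begin{proof}
Shorten both threads to order $k-1$, and pair the released vertices by idle
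edges.
The first thread now has $k$ edges $a_tb_t$ with label $I$, where $a_t$ is the
end nearer to $a$.
The second has $k$ edges $a'_tb'_t$ with label $J$, where $a'_t$ is nearer to
$a'$.
Choose $k$ disjoint groups of $h+1$ idle edges, and write group $t$ as
\[
w_{t,0}w_{t,1},\quad w_{t,2}w_{t,3},\quad\ldots,\quad w_{t,2h}w_{t,2h+1}.
\]

For $\ell$-element sets $\alpha,\beta\subseteq[k]$, we modify the shortened
quadruple into a quadruple $\bM(\alpha,\beta)$.
For each $j\in I$ and $t\in\alpha$, replace $a_tb_t$ and group $t$ in the
$j$th matching by
\[
a_tw_{t,0},\quad w_{t,1}w_{t,2},\quad\ldots,\quad w_{t,2h-1}w_{t,2h},\quad
w_{t,2h+1}b_t .
\]
For each $j\in J$ and $t\in\beta$, do the same with $a'_t,b'_t$ in place of
$a_t,b_t$.

If $t$ lies in exactly one of $\alpha,\beta$, the replacement raises the order
of the corresponding thread by $h+1$.
Hence $\bM(\alpha,\beta)$ is isomorphic to $\bM$ when
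$\alpha\cap\beta=\emptyset$.
If $t$ lies in both, the edges of group $t$ get the label $K$, and the edges
joining them get the label $I\cup J=K^c$.
Hence, when $\alpha\cap\beta=\{t\}$, the quadruple $\bM(\alpha,\beta)$ results
from a gluing of order $h$ with $v=w_{t,0}$ and $v'=w_{t,2h+1}$.
It uses $2\ell-1$ groups instead of $2\ell$, so it has $h+1$ more idle edges
than $\bM$.

No matching in $\bM(\alpha,\beta)$ depends on both $\alpha$ and $\beta$.
Therefore, for fixed $\sigma$, the set $R_\sigma$ of pairs $(\alpha,\beta)$
with $\sigma\bM(\alpha,\beta)\in\cA_1\times\cdots\times\cA_4$ is a product
set.
Proposition~\ref{PRraz} gives
\[
\mathop{\mathbb E}_{(\alpha,\beta)\sim\mu_1}p(\bM(\alpha,\beta))
=\mathop{\mathbb E}_\sigma\mu_1(R_\sigma)
\ge\tfrac12\mathop{\mathbb E}_\sigma\mu_0(R_\sigma)-2^{-\gamma\ell}
=\tfrac12\,p(\bM)-2^{-\gamma\ell}.
\]
Some pair with $|\alpha\cap\beta|=1$ attains at least this average.
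\end{proof}

We now fix the parameters.
Let $\kappa$ be an integer constant with $\kappa\ge\ell_0$ and
$\gamma\kappa\ge3$, and set
\[
m=\lceil2560\log N\rceil,\qquad \ell=\kappa m,\qquad
g=768\kappa\ell+2,\qquad n_0=mg+40\ell^2 .
\]
Then $n_0$ is even and $n_0=O(\log^2N)$.
The set $U$ of Lemma~\ref{LMwords} has size $L\ge N^5\ge2N^4$.

Suppose that $X\subseteq\PM_{n_0}$ has a lift of dimension $N$ and that
$\rho=|X|/|\PM_{n_0}|$ exceeds $1/N$.
Take $\varphi$ from Proposition~\ref{PRcode}.
We shall find a tetrahedron that $\varphi$ marks.

Cover the vertices by $m$ disjoint cycles of length $g$ and $20\ell^2$ further
disjoint edges.
Number the two perfect matchings of each cycle by $0$ and $1$.
For $u\in\{0,1\}^m$, let $M(u)$ consist of matching $u_t$ on cycle $t$ for
each $t$, together with the further edges.

\begin{claim}\label{CLstart}
There are distinct $u^1,\ldots,u^4\in U$ and indices $i_1,\ldots,i_4$ such
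that, for
\begin{equation}\label{Adef}
\cA_j=\{x\in X\mid(\varphi_{i_1}(x),\ldots,\varphi_{i_4}(x))=\tau^j\},
\end{equation}
the quadruple $\bM^0=(M(u^1),\ldots,M(u^4))$ has $p(\bM^0)\ge2^{-m}$.
\end{claim}

\begin{proof}
Each $\sigma M(u)$ is uniform on $\PM_{n_0}$.
The number of $u\in U$ with $\sigma M(u)\in X$ is at most $L$ and has
expectation $\rho L$.
So it exceeds $\rho L/2>N^3$ with probability at least $\rho/2\ge1/L$.
In that event, $\varphi$ marks four of these matchings by
Proposition~\ref{PRsauer}.
There are at most $L^4N^4\le L^8$ choices for the four words and the four
indices.
One choice therefore succeeds with probability at least
$L^{-9}\ge e^{-9m/256}\ge2^{-m}$.
\end{proof}

From now on, $p$ refers to the families \eqref{Adef}.
We apply Lemma~\ref{LMglue} repeatedly, starting from $\bM^0$, with two values
of $h$.
A {\em small gluing} has $h=0$ and acts on threads of order
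$\theta_0=\theta(0)=5\ell-2$.
Such a thread has $10\ell-2\le g$ vertices.
A {\em large gluing} has $h=\theta_0$ and acts on threads of order
$\theta_1=\theta(\theta_0)=5\ell^2+3\ell-2$.
Such a thread has at most $16\ell^2$ vertices.
In both cases $k(h+1)\le20\ell^2$.
The number of idle edges never decreases, so there are always enough of them.

\medskip\noindent
{\bf Step 1 (merging cycles).}
Apart from idle edges, the graph of $\bM^0$ consists of at most $m$ cycles of
length $g$, with at least $m/16$ of each type.
Given two $I$-cycles, apply a small gluing to an $I$-thread on one and an
$I^c$-thread on the other.
They merge into one $I$-cycle, and two vertices become idle.
After at most $m-7$ gluings there is exactly one cycle of each type, with at
least $(m/16)(g-2)=48\ell^2$ vertices.
On the $\{j\}$-cycle we reserve vertex-disjoint $\{j\}$-threads of order
$\theta_1$: three for $j=1$, one for $j=2$, and two each for $j=3,4$.

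\medskip\noindent
{\bf Step 2 (creating four strands).}
Apply a large gluing to a reserved $\{1\}$-thread and the reserved
$\{2\}$-thread, and call the new vertices $s_1,t_1$.
They are joined by a $\{1\}$-thread, a $\{2\}$-thread, and a
$\{3,4\}$-thread of order $\theta_0$.
In the same way, the $\{3\}$-cycle and the $\{4\}$-cycle yield vertices
$s_2,t_2$ joined by a $\{3\}$-thread, a $\{4\}$-thread, and a
$\{1,2\}$-thread of order $\theta_0$.
The unused reserved threads are intact.

\medskip\noindent
{\bf Step 3 (linking strands in opposite directions).}
Apply a large gluing to the remaining reserved $\{1\}$-thread nearer to $s_1$
and the remaining reserved $\{3\}$-thread.
Take for $a$ the end of the former on the side of $s_1$, and for $a'$ the end
of the latter on the side of $t_2$.
Call the new vertices $v_1=v$ and $v_1'=v'$.
Do the same with the last reserved $\{1\}$-thread and $\{4\}$-thread, and call
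the new vertices $v_2$ and $v_2'$.
This creates a $\{2,4\}$-thread from $v_1$ to $v_1'$ and a $\{2,3\}$-thread
from $v_2$ to $v_2'$, both of order $\theta_0$.

\medskip\noindent
{\bf Step 4 (absorbing the other cycles).}
The three remaining cycles are the $K$-cycles for $K=\{3,4\}$, $\{2,4\}$, and
$\{2,3\}$.
For each such $K$, apply a small gluing to the $K$-thread created above and a
$K^c$-thread on the $K$-cycle.
The result is a longer $K$-thread with the same ends.

\medskip\noindent
{\bf Step 5 (joining the ends).}
Apply a small gluing to a subthread of order $\theta_0$ of the
$\{3,4\}$-thread from $s_1$ to $t_1$ and to the $\{1,2\}$-thread from $s_2$ to
$t_2$.
Take for $a$ the end on the side of $s_1$, and let $a'=s_2$.
Call the new vertices $s_0=v$ and $t_0=v'$.

\medskip
Let $\bM^*=(M^*_1,\ldots,M^*_4)$ be the final quadruple.
We have used at most $(m-7)+8=m+1$ gluings, and $\gamma\ell\ge3m$.
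Claim~\ref{CLstart} and Lemma~\ref{LMglue} therefore give
\begin{equation}\label{positive}
p(\bM^*)\ \ge\ 2^{-(m+1)}\,2^{-m}-2\cdot2^{-3m}\ >\ 0 .
\end{equation}
Apart from idle edges, the graph of $\bM^*$ is obtained from the following
graph $\Gamma$ on ten vertices by replacing each edge with label $I$ by an
$I$-thread.
\begin{center}
\begin{tabular}{cl@{\qquad}cl}
\hline
label & edges & label & edges\\
\hline
$\{1\}$ & $s_1v_1,\ v_1'v_2,\ v_2't_1$ & $\{3,4\}$ & $s_0s_1,\ t_0t_1$\\
$\{2\}$ & $s_1t_1$ & $\{1,2\}$ & $s_0s_2,\ t_0t_2$\\
$\{3\}$ & $s_2v_1',\ v_1t_2$ & $\{2,4\}$ & $v_1v_1'$\\
$\{4\}$ & $s_2v_2',\ v_2t_2$ & $\{2,3\}$ & $v_2v_2'$\\
\hline
\end{tabular}
\end{center}

\begin{claim}\label{CLtetra}
$\bM^*$ is a tetrahedron of $\PM_{n_0}$.
\end{claim}

\begin{proof}
A perfect matching of the graph of $\bM^*$ uses, on each thread, either all
edges in odd positions or all edges in even positions.
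So these matchings correspond bijectively to the perfect matchings of
$\Gamma$.
In $\Gamma$, the vertex $s_0$ is matched to $s_1$ or $s_2$, and hence exactly
one of $s_1v_1$, $s_1t_1$, $s_2v_1'$, $s_2v_2'$ is used.
Each of the first three choices forces the whole matching.
The last forces $s_0s_1$ and $t_0t_1$ and leaves the four-cycle
$v_1v_1'v_2t_2$.
Thus there are five perfect matchings:
\[
\begin{array}{lllll}
s_0s_2, & t_0t_2, & s_1v_1, & v_1'v_2, & v_2't_1;\\
s_0s_2, & t_0t_2, & s_1t_1, & v_1v_1', & v_2v_2';\\
s_0s_1, & t_0t_1, & s_2v_1', & v_1t_2, & v_2v_2';\\
s_0s_1, & t_0t_1, & s_2v_2', & v_1v_1', & v_2t_2;\\
s_0s_1, & t_0t_1, & s_2v_2', & v_1t_2, & v_1'v_2.
\end{array}
\]
The first four correspond to $M^*_1,\ldots,M^*_4$.

Let $e_1,e_2,e_3,e_4$ be end edges of the threads that replace $v_1'v_2$,
$s_1t_1$, $v_1t_2$, $s_2v_2'$, respectively.
The edge $e_j$ has label $\{j\}$, so $M^*_1,\ldots,M^*_4$ are affinely
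independent.
Setting $x_e=0$ for all edges outside the graph of $\bM^*$ defines a face of
$\overline{\PM_{n_0}}$ with five vertices.
The function $x_{e_1}+x_{e_2}+x_{e_3}+x_{e_4}$ equals $1$ on the first four
and $3$ on the fifth.
Hence the convex hull of the first four is a face.
\end{proof}

By \eqref{positive}, there is a permutation $\sigma$ with
$\sigma M_j^*\in\cA_j$ for all $j$.
By \eqref{Adef}, the four matchings $\sigma M^*_j$ lie in $X$ and are marked
by $\varphi$.
By Claim~\ref{CLtetra} and symmetry, they form a tetrahedron of $\PM_{n_0}$,
and hence of $X$.
This contradicts the choice of $\varphi$ and proves
Proposition~\ref{PRblock}.

\begin{remark}
In view of Example~\ref{EXbip}, the proof must use odd cycles.
They enter through the choice of directions in Step~3.
For instance, $s_1v_1t_2t_0t_1$ is a five-cycle of $\Gamma$.
\end{remark}

\subsection{Proofs of Theorems~\ref{THcount} and \ref{THconp}}
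\label{SCproofcones}

Both proofs use one sufficient condition for box-integrality.
Let $C=\{z\mid Az\le0\}$.
A row of $A$ is {\em short} if it is a $\{-1,0,1\}$-vector with at most two
nonzero entries, and {\em long} otherwise.
Given $w\in C$, we {\em link} two indices in the support of $w$ if they form
the support of a short row tight at $w$.
The resulting connected components are the {\em classes} of $w$.
On a class $R$, all entries of $w$ have the same absolute value
$\lambda_R>0$.
Let $d^R$ agree with the sign vector of $w$ on $R$ and vanish elsewhere.
Then $w=\sum_R\lambda_Rd^R$, and every short row tight at $w$ is orthogonal to
every $d^R$.

\begin{lemma}\label{LMshort}
Suppose that, for each $w\in C$, the vectors $(a^\top d^R)_R$ given by the
long rows $a$ tight at $w$ have entries in $\{-1,0,1\}$ and agree up to sign.
Then $C$ is box-integer.
\end{lemma}

\begin{proof}
Let $B$ be an integral box and let $w\in C\cap B$ be noninteger, so that
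$\lambda_R\notin\ZZ$ for some class $R$.
Let $\eta$ be one of the vectors in the hypothesis, or $\eta=0$ if no long row
is tight.
Then $\sum_{R'}\eta_{R'}\lambda_{R'}=0$.
If $\eta_R=0$, put $d=d^R$.
Otherwise there is another class $R'$ with $\eta_{R'}\ne0$ and
$\lambda_{R'}\notin\ZZ$, and we put $d=\eta_Rd^R-\eta_{R'}d^{R'}$.
In both cases $d\ne0$ is orthogonal to all tight rows and is supported on
noninteger coordinates of $w$.
So $w\pm\epsilon d\in C\cap B$ for small $\epsilon>0$, and $w$ is not a
vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THcount}]
The upper bound follows from Theorem~\ref{THmt}, since a box-integer cone is
generated by a subset of $\{-1,0,1\}^N$.

For the lower bound we cut off many disjoint pieces independently, as is done
in counting sparse paving matroids \cite{Knu74}.
We may assume $N=2k-1$ with $k\ge2$, since for even $N$ we can append a zero
coordinate.
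Arrange the variables along a path $y_1,v_1,y_2,\ldots,v_{k-1},y_k$, and let
$C_0$ be the cone given by the short rows
\[
\pm y_i\le v_i,\qquad \pm y_{i+1}\le v_i\qquad(i\in[k-1]).
\]
Comparing $y_i$ with $v_i$ for $i<j$, and with $v_{i-1}$ for $i>j$, we see
that on $C_0$
\begin{equation}\label{allbutone}
\sum_{i\ne j}|y_i|\ \le\ \sum_iv_i\qquad(j\in[k]).
\end{equation}
For $s\in\{-1,1\}^k$, put $f_s=\sum_is_iy_i-\sum_iv_i$.
For $E\subseteq\{-1,1\}^k$, let $C_E$ be obtained from $C_0$ by adding the
long rows $f_s\le0$ for $s\in E$.

We verify the hypothesis of Lemma~\ref{LMshort} at $w=(y,v)\in C_E$.
If $f_s(w)=0$, then \eqref{allbutone} gives $s_jy_j\ge0$ for every $j$.
So $f_s(d^R)$ is the number of $y$-variables in $R$ minus the number of
$v$-variables in $R$.
This is $0$ or $\pm1$, because $R$ is an interval of the path.
Suppose also that $f_{s'}(w)=0$ with $s'\ne s$.
Applying \eqref{allbutone} to an index $j$ with $s_j\ne s'_j$ shows that
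$f_s+f_{s'}\le0$ on $C_0$.
This inequality is tight at $w$, and $w\pm\epsilon d^R\in C_0$ for small
$\epsilon>0$.
Hence $f_{s'}(d^R)=-f_s(d^R)$ for all $R$.
Thus $C_E$ is box-integer.

At the point of $C_0$ with $y=s$ and $v=(1,\ldots,1)$, we have $f_s=1$ and
$f_{s'}\le-1$ for all $s'\ne s$.
So this point lies in $C_E$ exactly when $s\notin E$, and the $2^{2^k}$ cones
$C_E$ are distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THconp}]
Membership in co-NP is observed in \cite{CGR21}.
By Proposition~\ref{PRcgr}(2), a certificate consists of a point of polynomial
size in the relative interior of a face, a basis of the rows tight there, and
two nonzero maximal minors of different absolute values.

For hardness we use paths with forbidden pairs, following the reduction from
satisfiability in \cite{GMO76}.
Given a formula with $m\ge1$ nonempty clauses, build a graph $H$ with
vertices $s=u_0,u_1,\ldots,u_m=t$ and further inner vertices as follows.
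For each occurrence $o$ of a literal in clause $i$, add a path from $u_{i-1}$
to $u_i$ with new inner vertices.
It has two unpaired edges and one edge $e(o,o')$ for each occurrence $o'$ of
the opposite literal.
We call $e(o,o')$ and $e(o',o)$ {\em partners}; each edge has at most one
partner.
An $s$--$t$ path is {\em good} if it contains no two partners.
An $s$--$t$ path selects one occurrence in each clause, so a good path exists
if and only if the formula is satisfiable.

Let $C$ be the cone with a variable $x_u$ for each vertex, a variable $y_e$
for each edge, and one more variable $z$, described by
\[
x_u\ge0,\qquad y_e\le x_u\ \ (u\in e),\qquad
y_e+y_{e'}=0\ \ (e,e'\mbox{ partners}),\qquad z=x_s+x_t .
\]
We show that $C$ is box-integer if and only if there is no good path.

Suppose that there is a good path.
Give the value $1/2$ to its vertices and edges, $-1/2$ to the partners of its
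edges, $1$ to $z$, and $0$ to all other variables.
This point lies in the face of $C$ on which $y_e=x_u$ for all incidences along
the path.
It is the only point of that face with the same values on its integer
coordinates.
By \eqref{unique}, $C$ is not box-integer.

Suppose that there is no good path, and let $w\in C$.
The only long rows are $\pm(x_s+x_t-z)$.
The hypothesis of Lemma~\ref{LMshort} can therefore fail only if $x_s$ and
$x_t$ are in one class.
In that case take a shortest chain of links from $x_s$ to $x_t$.
A variable $y_e$ with a negative value can be linked only to its partner,
because $x\ge0$.
So it is not an inner member of the chain.
Hence all $y$-variables on the chain are positive, and no two of them are
partners.
The chain then alternates between vertices and edges of $H$ and forms a good
path, which is a contradiction.
Thus $C$ is box-integer.
\end{proof}

\section{Conclusion}\label{SCconcl}

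Two questions are not settled here.
First, $\PM_n$ has a lift of dimension $2^{O(n)}$, given by the paths in an
acyclic network \cite{FP15}, while our lower bound is $2^{\Omega(\sqrt n)}$.
The square root arises because we use $\Theta(\log N)$ cycles, each of length
$\Theta(\log N)$.
Second, our lifts send every integer point to a $\{0,1\}$-vector, as
reductions between discrete sets do.
We do not know whether similar bounds hold for all affine maps with
$\pi(P)=\overline X$, or in Theorem~\ref{THsum} for maps that are not graded.

\end{document}
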